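# Locating the Maximizer of a Regression Function by Response-Weighted Averages under Arbitrary Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best-r-point-average (BRPA) estimator averages the design points with weights computed from the responses alone. Its consistency theorems require errors with a light right tail. We ask whether every average of this kind needs a tail condition. Nonnegative weights do: there is a simple model in which all of them fail under Laplace or Student errors. Signed weights do not: one explicit average is strongly consistent for every distribution of the i.i.d. errors, provided that the maximum is well separated and the design satisfies mild mass conditions. We also find the best worst-case accuracy of such averages. Consider peaks of order $q\ge1$ in dimension $d$, i.i.d. designs dominating a multiple of Lebesgue measure (singular parts allowed), and unknown errors with bounded first moment. If the constant defining this class is large enough, the minimax root mean squared error among these averages is $\exp\{-(2+o(1))\sqrt{\log\log n/(qd)}\}$.

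**Key words:** BRPA estimator, nonparametric regression, strong consistency, analytic continuation, minimax rate

Suppose that we observe
$$Y_j=m(X_j)+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$
where the design points $X_j$ lie in a compact convex set $D\subset\mathbf R^d$, and that we wish to estimate the maximizer $x_0$ of the unknown function $m$. The BRPA estimator is the mean of the $r$ design points with the largest responses. It has the form
$$T_n=\sum_{j=1}^n w_j(Y_1,\dots,Y_n)\,X_j,\qquad \sum_{j=1}^n w_j=1.\tag{2}$$
We call any estimator (2) with real measurable weights a *response-weighted average* (RWA). Such an estimator never compares one design point with another. It needs no spatial bandwidth, and it is affine equivariant.

The BRPA estimator is due to Changchien [1]. Chen et al. [2] proved weak consistency and obtained rates, and their results were refined by Bai and Huang [3], Wu and Wang [4] and Bai et al. [5]. Zhu and Gao [6] established strong consistency for errors that are bounded above. All these results restrict the right tail of the errors. Under Laplace or heavier tails, a very large response need not come from a nearly optimal point; see Gui et al. [7, Theorem 3.3] for a recent precise statement.

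In this paper we ask whether the tail restriction is forced by the form (2). Theorem 1 shows that it is not, once negative weights are allowed, and Proposition 1 shows that they are needed. Theorem 2 determines the best worst-case accuracy of an RWA over a class of peaks, designs and error laws, including the constant in the exponent. That accuracy is very poor. The lower bound concerns only estimators of the form (2), and not those that smooth in $x$, such as [8].

Several ingredients are borrowed. Exponentially weighted centroids go back to Pincus [9], and Pait [10] proposed complex exponents for them. Negative weights are used in evolution strategies [11]. Cancelling the noise in a ratio of Fourier transforms is familiar in measurement error models [12]. Meister [13] and Gassiat et al. [14] deconvolve by continuing a Fourier transform from low frequencies, and the continuation formula that we use is Carleman's [15]. The functions continued in [13, 14] are entire. Ours has poles, and their possible positions produce the rate in Theorem 2. To our knowledge, both theorems are new.

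## 1 Main Results and Their Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line, and $|A|$ is the Lebesgue measure of a set $A$. Complex numbers are written $\sigma+i\tau$. Put
$$\Delta(x)=m(x_0)-m(x),\qquad A(\delta)=\{x\in D:\Delta(x)\le\delta\},\qquad G_n=\frac1n\sum_{j=1}^n \mathrm{Law}(X_j).$$
We use the following conditions.

**(A)** The function $m$ is finite and measurable, $\Delta\ge0$, and $\sup_{x\in A(\delta)}|x-x_0|\to0$ as $\delta\to0$.

**(B1)** The design is fixed, $\liminf_n G_n(A(\delta))>0$ for every $\delta>0$, and this lower limit tends to $1$ as $\delta\to\infty$.

**(B2)** The design is i.i.d. with a law $G$ such that $G(A(\delta))>0$ for every $\delta>0$.

**(C)** The errors are i.i.d. with an arbitrary distribution $F$, and are independent of the design.

For real $s$ let $\hat\varphi_n(s)=n^{-1}\sum_j e^{isY_j}$, and define
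$$\hat R_n(s)=\frac{\sum_jX_je^{isY_j}}{\sum_je^{isY_j}}\quad\text{if }|\hat\varphi_n(s)|\ge\tfrac18,\qquad \hat R_n(s)=\frac1n\sum_jX_j\quad\text{otherwise}.$$
For large $n$ take $K=\frac14\log n$, $b=(\log K)^2/K$ and $a_n=\sqrt{\log\log n}$, and set
$$\tilde x_n=\frac{\int_{-\pi/2}^{\pi/2}k_n(s)\hat R_n(s/a_n)\,ds}{\int_{-\pi/2}^{\pi/2}k_n(s)\,ds},\qquad k_n(s)=\frac{\exp\{K(e^{-is}-b)\}}{2\pi(1-be^{is})}.\tag{3}$$
The coefficients of the $X_j$ depend only on the responses and sum to one. They are real, because replacing $s$ by $-s$ conjugates the integrands. Thus $\tilde x_n$ is an RWA.

**Theorem 1** Assume (A), (C), and either (B1) or (B2). Then $\sum_nP(|\tilde x_n-x_0|>\delta)<\infty$ for every $\delta>0$. In particular, $\tilde x_n\to x_0$ almost surely.

**Remark 1** The estimator uses no knowledge of $m$, the design law or $F$, and no moment or density is required of $F$. For random designs the assumptions of [6] imply (A), (B2) and (C). Condition (B1) holds, for example, if $m$ is bounded and continuous at $x_0$, and $G_n$ converges weakly to a law whose support contains $x_0$.

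**Proposition 1** Assume (C), where $F$ has a positive density $f$ and $\log f$ is Lipschitz. Let $D=[-1,1]$ and $m(x)=-x^2$. Let the design be i.i.d. with density $1/4$ on $[-1,0)$ and $3/4$ on $[0,1]$. Then no sequence of RWAs with nonnegative weights converges to $x_0$ in probability, even if $f$ is known.

This covers Laplace, logistic, Student and Cauchy errors.

Next let $D$ be the closed unit ball, $q\ge1$ and $B\ge1$. Let $\mathcal C$ be the class of models (1) that satisfy (C), have an i.i.d. design with law $G$, and obey
$$B^{-1}|x-x_0|^q\le\Delta(x)\le B|x-x_0|^q,\qquad G(A)\ge B^{-1}|A|\ \ (A\subset D),\qquad E|\varepsilon_1|\le B.$$
Define
$$\mathcal R_n=\inf_{T_n}\sup_{\mathcal C}\big(E|T_n-x_0|^2\big)^{1/2},$$
where the infimum is over all RWAs.

**Theorem 2** There is $B_0=B_0(d,q)$ such that, for every $B\ge B_0$,
$$\lim_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\sqrt{\log\log n}}=\frac{2}{\sqrt{qd}}.\tag{4}$$

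**Remark 2** For a quadratic peak, $\mathcal R_n=\exp\{-(1+o(1))\sqrt{(2/d)\log\log n}\}$. The upper bound on $\mathcal R_n$ holds for every $B\ge1$, and comes from variants of (3) tuned to the class. The lower bound uses only the function $m(x)=-|x|^q$ and error densities within constant factors of the Laplace density. It does use designs with a singular part, and we do not claim it for designs with a bounded density.

Both upper bounds come from one construction. Let $\zeta$ be one of the functions
$$\text{(I)}\quad \zeta(\lambda)=\lambda,\qquad\qquad\text{(II)}\quad\zeta(\lambda)=\frac\beta4\log^2(e+\lambda)\quad(\beta>0).$$
Put $v=e^{-\zeta}$ and $\Omega=\{\operatorname{Re}\lambda>0,\ |\operatorname{Im}\zeta(\lambda)|<\pi/2\}$. In both cases $\operatorname{Im}\zeta(\sigma+i\tau)$ is odd and unbounded in $\tau$, with positive $\tau$-derivative. Hence $\Omega=\{\sigma>0,\ |\tau|<h(\sigma)\}$ for a smooth positive function $h$ on $[0,\infty)$.

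In case (I), $h=\pi/2$. In case (II), $\operatorname{Im}\zeta=\frac\beta2\log|e+\lambda|\arg(e+\lambda)$, so
$$h(\sigma)\le(1+o(1))\frac{\pi\sigma}{\beta\log\sigma}\qquad(\sigma\to\infty).\tag{5}$$
The function $v$ is injective on $\overline\Omega$; in case (II) this uses $\operatorname{Re}\log(e+\lambda)>0$. Also $v\to0$ at infinity in $\overline\Omega$.

Let $M=\sup_{\overline\Omega}|v|$, $K=(4M)^{-1}\log n$ and $b=(\log K)^2/K$. For large $n$, let $\lambda_n>0$ solve $v(\lambda_n)=b$, so that
$$\zeta(\lambda_n)\sim\log\log n.\tag{6}$$
For $a\ge1$ define, with integrals over $|s|\le h(0)$,
$$k_n(s)=-\frac1{2\pi}\,\frac{v'(is)\,e^{K(v(is)-b)}}{v(is)-b},\qquad T_n(a)=\frac{\int k_n(s)\hat R_n(s/a)\,ds}{\int k_n(s)\,ds}.$$
As before, $T_n(a)$ is an RWA. In case (I), $T_n(a_n)=\tilde x_n$.

Three lemmas are needed. The first is a form of Carleman's formula.

**Lemma 1** For large $n$ we have $\int|k_n|\le Cn^{1/4}$. Moreover, if $f$ is analytic in $\Omega$, and bounded and continuous on $\overline\Omega$, then
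$$\Big|\int k_n(s)f(is)\,ds-f(\lambda_n)\Big|\le\frac{C\sup|f|}{\log n}.$$
In particular, $\int k_n=1+O(1/\log n)$.

**Proof** On $|s|\le h(0)$, the function $|v(is)|$ is bounded away from zero and $v'(is)$ is bounded. Since $b\to0$, we get $|k_n|\le Ce^{KM}=Cn^{1/4}$.

Integrate $f\,e^{K(v-b)}v'/(v-b)$ around $\Omega\cap\{\sigma<\Lambda\}$. The only possible pole is $\lambda_n$, with residue $f(\lambda_n)$. After division by $2\pi i$, the side on the imaginary axis contributes $\int k_n(s)f(is)\,ds$. The contribution of the side $\sigma=\Lambda$ vanishes as $\Lambda\to\infty$, since there $v\to0$ and $\int|v'|\,|d\lambda|\to0$.

On each of the other two sides $v$ is purely imaginary and injective. Hence $|e^{K(v-b)}|=e^{-Kb}$, $|v-b|\ge b$ and $\int|v'|\,|d\lambda|\le M$. These sides contribute at most $C\sup|f|\,e^{-Kb}/b$, and $e^{-Kb}/b\le Ke^{-(\log K)^2}\le C/\log n$. ∎

For $\operatorname{Re}\lambda\ge0$ put
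$$\Psi_n(\lambda)=\int e^{-\lambda\Delta}\,dG_n,\qquad R_n(\lambda)=\frac{\int xe^{-\lambda\Delta(x)}\,G_n(dx)}{\Psi_n(\lambda)}.$$
Let $\varphi_F$ be the characteristic function of $F$.

**Lemma 2** Assume (C), with a fixed or i.i.d. design. Suppose that $n$ is large, that $a\ge1$ and $\gamma\in(0,1]$, and that

(i) $|\Psi_n(\sigma+i\tau)|\ge\gamma\Psi_n(\sigma)$ whenever $\sigma+i\tau\in a^{-1}\overline\Omega$;

(ii) $|\varphi_F(s)\Psi_n(is)|\ge1/4$ whenever $|s|\le h(0)/a$.

Then $T_n(a)=R_n(\lambda_n/a)+e_n+\xi_n$, where $e_n$ is nonrandom and
$$|e_n|\le \frac C{\gamma\log n},\qquad E|\xi_n|^6\le Cn^{-3/2}.$$
Here $C$ and the required size of $n$ depend only on $D$ and $\zeta$.

**Proof** By (i), the function $R_n(\lambda/a)$ is analytic in $\Omega$, continuous on $\overline\Omega$ and bounded by $C/\gamma$. Lemma 1, applied to each coordinate, gives
$$\frac{\int k_n(s)R_n(is/a)\,ds}{\int k_n(s)\,ds}=R_n(\lambda_n/a)+e_n$$
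with the stated bound on $e_n$.

Let $|s|\le h(0)/a$. By independence,
$$E\hat\varphi_n(s)=e^{ism(x_0)}\varphi_F(s)\Psi_n(is),\qquad E\,\frac1n\sum_jX_je^{isY_j}=R_n(is)\,E\hat\varphi_n(s).$$
Thus $S=n^{-1}\sum_j(X_j-R_n(is))e^{isY_j}$ has mean zero, whatever $F$ is. By (ii), $|R_n(is)|\le C$. So $S$ and $\hat\varphi_n(s)$ are averages of bounded independent variables, and their sixth central moments are at most $Cn^{-3}$.

When $|\hat\varphi_n(s)|\ge1/8$, we have $|\hat R_n(s)-R_n(is)|\le8|S|$. By (ii), the opposite event has probability at most $Cn^{-3}$, and on it the difference is bounded. Therefore $\|\hat R_n(s)-R_n(is)\|_6\le Cn^{-1/2}$. Minkowski's integral inequality and Lemma 1 give $\|\xi_n\|_6\le Cn^{-1/4}$. ∎

For $\sigma\ge0$, let $P_\sigma$ and $E_\sigma$ refer to the probability measure $e^{-\sigma\Delta}G_n/\Psi_n(\sigma)$. Then
$$R_n(\sigma)=E_\sigma X,\qquad \frac{\Psi_n(\sigma+i\tau)}{\Psi_n(\sigma)}=E_\sigma e^{-i\tau\Delta}.$$

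**Lemma 3** For $\sigma\ge0$, real $\tau$ and $t,\delta>0$,
$$|E_\sigma e^{-i\tau\Delta}-1|\le\int\min(2,|\tau|\Delta)\,dG_n,\tag{7}$$
$$P_\sigma(\Delta>t)\le \frac{e^{-\sigma(t-\delta)}}{G_n(A(\delta))}.\tag{8}$$

**Proof** We have $|e^{-i\tau\Delta}-1|\le\min(2,|\tau|\Delta)$. This bound is nondecreasing in $\Delta$, while $e^{-\sigma\Delta}$ is nonincreasing. Their covariance under $G_n$ is therefore nonpositive, which gives (7). Inequality (8) follows from $\Psi_n(\sigma)\ge e^{-\sigma\delta}G_n(A(\delta))$. ∎

**Proof of Theorem 1**

Use case (I) with $a=a_n$. Under (B2), $G_n=G$ has both properties listed in (B1). For every $t>0$,
$$\int\min\Big(2,\frac{\pi\Delta}{2a_n}\Big)dG_n\le\frac{\pi t}{2a_n}+2G_n(D\setminus A(t)),$$
so the left side tends to zero. By (7), condition (i) of Lemma 2 holds with $\gamma=1/2$ for large $n$. Condition (ii) then also holds for large $n$, since $\varphi_F$ is continuous at zero.

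By (6), $\sigma_n=\lambda_n/a_n\to\infty$. Inequality (8) with $t=2\delta$ gives $P_{\sigma_n}(A(2\delta))\to1$ for every $\delta>0$. Hence $R_n(\sigma_n)\to x_0$ by (A). Lemma 2 and Markov's inequality now give $P(|\tilde x_n-x_0|>\delta)=O(n^{-3/2})$. The Borel–Cantelli lemma finishes the proof. ∎

**Proof of Proposition 1**

Let $\ell$ be the Lipschitz constant of $\log f$. For every $y$,
$$E(X_1\mid Y_1=y)=\frac{\frac12\int_0^1xf(y+x^2)\,dx}{\int_0^1f(y+x^2)\,dx}\ge\frac{e^{-2\ell}}4.$$
For nonnegative weights, $ET_n=E\sum_jw_jE(X_j\mid Y_j)\ge e^{-2\ell}/4$. Since $|T_n|\le1$, it cannot converge in probability to $x_0=0$. ∎

**Proof of Theorem 2: the upper bound**

From now on write $\kappa=d/q$. Fix $\kappa<\kappa_1<\kappa_2<\beta$ and use case (II). All estimates are uniform over $\mathcal C$.

In this class $\Delta\le 2^qB$, and $G(A(\delta))\ge c\delta^\kappa$ for $\delta\le1$. Taking $\delta=1/\sigma$ in (8) gives
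$$P_\sigma(\Delta>t)\le C\sigma^\kappa e^{-\sigma t}\qquad(\sigma\ge1).\tag{9}$$
Let $t=\kappa_1\sigma^{-1}\log\sigma$ and $|\tau|\le\pi\sigma/(\kappa_2\log\sigma)$. Then
$$|E_\sigma e^{-i\tau\Delta}|\ge E_\sigma\cos\big(\tau(\Delta-t/2)\big)\ge\cos\frac{\pi\kappa_1}{2\kappa_2}-C\sigma^{\kappa-\kappa_1}.$$
The right side exceeds some $\gamma\in(0,1/2]$ for all $\sigma\ge\sigma_1$. By (5), we may also arrange that $\sigma_1\ge e$ and that $h(\sigma)\le\pi\sigma/(\kappa_2\log\sigma)$ for $\sigma\ge\sigma_1$.

A point of $a^{-1}\overline\Omega$ satisfies $|\tau|\le h(a\sigma)/a$. If $\sigma\ge\sigma_1$, it lies in the region just treated, for any $a\ge1$. On the remaining part, $\sup_{\sigma\le\sigma_1}h(a\sigma)/a\to0$ as $a\to\infty$, because $h$ is continuous and $h(\sigma)=o(\sigma)$. By (7), condition (i) of Lemma 2 therefore holds for a sufficiently large constant $a$. So does (ii), since $|\varphi_F(s)|\ge1-B|s|$.

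Now take $t=(\kappa+1)\sigma^{-1}\log\sigma$ in (9). For large $\sigma$,
$$|R_n(\sigma)-x_0|\le(Bt)^{1/q}+2P_\sigma(\Delta>t)\le C(\sigma^{-1}\log\sigma)^{1/q}.$$
By (6), $\log\lambda_n\sim2\sqrt{\log\log n/\beta}$. The terms $e_n$ and $\xi_n$ of Lemma 2 are negligible on this scale, so
$$\mathcal R_n\le\exp\Big\{-\frac{2+o(1)}q\sqrt{\frac{\log\log n}\beta}\Big\}.$$
Letting $\beta\downarrow d/q$ shows that the lower limit in (4) is at least $2/\sqrt{qd}$. ∎

For the lower bound we construct many models in which the responses have exactly the same law. The weights cannot distinguish these models, and so must work for all of them at once.

Let $\delta_u$ be the unit mass at $u$. Let $\mathcal M$ be the convolution Banach algebra of complex measures on $\mathbf R$ with $\|\mu\|=\int e^{|u|}|\mu|(du)<\infty$. Put
$$\eta_1=\frac{\kappa}{20(2^\kappa+1)},\qquad\eta=2^{-\kappa-1}\eta_1,\qquad B_0=\max\{5,\ 2\kappa|D|/\eta\}.$$
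Call a probability measure $\nu$ on $[0,1]$ *admissible* if it has an atom of mass at least $9/10$ and $\nu(du)\ge\eta u^{\kappa-1}du$.

Let $B\ge B_0$. Fix an RWA $T_n$, and let $Q$ be its maximal root mean squared error over $\mathcal C$. We may assume that $Q\le1$. No constant below depends on $T_n$.

**Lemma 4** There is a continuous real function $V$ on $\mathbf R$, with $V(0)=1$ and $|V(u)|\le C\sqrt n\,e^{|u|}$, that has the following property. If $\nu$ is admissible, $\mu\in\mathcal M$ and $|\nu*\mu|(du)\le u^{1/q}\nu(du)$, then
$$\Big|\int V\,d\mu\Big|\le CQ.\tag{10}$$

**Proof** Let $p(y)=\frac12e^{-|y|}$, and note that $|p*\mu|\le\|\mu\|\,p$ for $\mu\in\mathcal M$.

An admissible $\nu$ can be written as $\vartheta\delta_{u_0}*(\delta_0+\xi)$, with $\vartheta\ge9/10$, $u_0\in[0,1]$ and $\|\xi\|\le e/9<1/3$. By the Neumann series it has the inverse $\nu^{-1}=\vartheta^{-1}\delta_{-u_0}*(\delta_0+\xi')$ in $\mathcal M$, where $\xi'$ is real and $\|\xi'\|\le1/2$. Hence $f_\nu=p*\nu^{-1}$ has integral one and satisfies
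$$p/6\le f_\nu\le5p.\tag{11}$$

Given $\nu$ and a measurable $\psi:[0,1]\to[-\frac12,\frac12]$, define a model as follows. Take $m(x)=-|x|^q$, so that $x_0=0$. Let $X=U^{1/q}\Theta$, where $U$ has law $\nu$. Given $U$, let $\Theta$ have density $1+\psi(U)\operatorname{sgn}\theta_1$ with respect to the uniform law on the unit sphere. Independently, let $-\varepsilon$ have density $f_\nu$.

Under the uniform law on $D$, the variable $|x|^q$ has density $\kappa u^{\kappa-1}$. So $G$ dominates $\eta/(2\kappa)$ times that uniform law. Also $E|\varepsilon|\le5$ by (11). The model therefore belongs to $\mathcal C$. In all these models $Z=-Y=U-\varepsilon$ has the same density, $\nu*f_\nu=p$.

First take $\psi=0$ and $\nu=\frac9{10}\delta_1+\frac\kappa{10}u^{\kappa-1}du$. Then $E(X\mid Z)=0$, and (11) gives
$$E(|X|^2\mid Z=y)\ge P(U=1\mid Z=y)=\frac{9f_\nu(y-1)}{10\,p(y)}\ge c.$$
The $X_j$ are conditionally independent given the responses. Hence $1\ge Q^2\ge cE\sum_jw_j^2$, and $E\sum_j|w_j|\le C\sqrt n$. Define
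$$w(y)=\sum_jE(w_j\mid Z_j=y),\qquad V(u)=\int w(y)\,p(y-u)\,dy.$$
These functions are the same in all our models, because the law of the responses is the same. We have $\int wp=1$ and $\int|w|p\le C\sqrt n$. It follows that $V$ is continuous, that $V(0)=1$ and that $|V(u)|\le C\sqrt n\,e^{|u|}$.

To prove (10), we may assume that $\mu$ is real, by taking real and imaginary parts. Choose $\psi$ so that $(\nu*\mu)(du)=2\psi(u)u^{1/q}\nu(du)$. In the corresponding model, the first coordinate of $X$ satisfies $E(X^{(1)}\mid U)=c_d\psi(U)U^{1/q}$ with $c_d>0$. Consequently
$$E(X^{(1)}\mid Z=y)\,p(y)=\frac{c_d}2(\nu*\mu*f_\nu)(y)=\frac{c_d}2(\mu*p)(y).$$
By Fubini's theorem,
$$ET_n^{(1)}=\int w(y)E(X^{(1)}\mid Z=y)\,p(y)\,dy=\frac{c_d}2\int V\,d\mu.$$
Since $|ET_n^{(1)}|\le Q$, this proves (10). ∎

Define
$$L(z)=\int_0^\infty e^{-zx}V(-x)\,dx.$$
This function is analytic for $\operatorname{Re}z>1$, and $|L(z)|\le C\sqrt n$ for $\operatorname{Re}z\ge2$.

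**Lemma 5** (a) If $0<t\le1/4$ and $t^\kappa\le\alpha\le1/20$, then
$$\Big|\sum_{l\ge0}(-\alpha)^lV(-lt)\Big|\le CQt^{-1/q}.$$
(b) Let $0<\kappa_0<\kappa$. There is a constant $\sigma_0\ge2$ such that $|L(\sigma+i\tau)|\le C\sigma^\kappa$ whenever $\sigma\ge\sigma_0$ and $|\tau|\ge\pi\sigma/(\kappa_0\log\sigma)$.

**Proof** For $t$ and $\alpha$ as in (a), put
$$g(u)=\eta_1u^{\kappa-1}\big(\alpha^{-1}\mathbf 1_{(0,2t)}(u)+\mathbf 1_{(0,1-t)}(u)\big).$$
Then $\int g\le\eta_1(2^\kappa+1)/\kappa=1/20$. Define
$$\nu'=g(u)\,du+\Big(1-\int g\Big)\delta_t,\qquad\nu=\frac{\alpha\delta_0+\delta_t}{1+\alpha}*\nu'.\tag{12}$$
The probability measure $\nu$ is carried by $[0,1]$ and has an atom of mass at least $19/21$ at $2t$. On $(0,2t)$ its density is at least $\alpha g(u)/2\ge\eta u^{\kappa-1}$. On $(2t,1)$ its density is at least $g(u-t)/2\ge\eta u^{\kappa-1}$, because $u/2\le u-t\le u$. So $\nu$ is admissible. Also
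$$\nu[0,u]=\eta_1u^\kappa/\kappa\le u^\kappa\qquad(0\le u<t).\tag{13}$$

(a) Let $\mu=t^{1/q}\sum_{l\ge0}(-\alpha)^l\delta_{-lt}$, which belongs to $\mathcal M$. Then $\nu*\mu=t^{1/q}(1+\alpha)^{-1}\delta_t*\nu'$. This positive measure is carried by $[t,1]$ and is at most $t^{1/q}\nu$. Hence (10) applies and gives (a).

(b) Write $z=\sigma+i\tau$. Let $t$ be the smallest odd multiple of $\pi/|\tau|$ that is at least $3/\sigma$, and put $\alpha=e^{-\sigma t}$. Either $t=\pi/|\tau|$ or $t\le9/\sigma$. For large $\sigma_0$ we therefore have
$$3\le\sigma t\le\kappa_0\log\sigma\le\kappa\log(1/t),\qquad t\le1/4.$$
Thus $t^\kappa\le\alpha\le e^{-3}<1/20$, and the measure $\nu$ in (12) is admissible. Since $e^{-zt}=-\alpha$, its first factor gives
$$\int e^{-zu}\,\nu(du)=0.\tag{14}$$

Let $\mu_z\in\mathcal M$ have density $e^{zu}\mathbf 1_{\{u<0\}}$. By (14), the density of $\nu*\mu_z$ is
$$\rho(u)=\int_{(u,\infty)}e^{z(u-y)}\,\nu(dy)=-\int_{(-\infty,u]}e^{z(u-y)}\,\nu(dy).$$
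It vanishes outside $[0,1]$. The first expression gives $|\rho|\le1$. For $0\le u<t$, the second expression and (13) give $|\rho(u)|\le\alpha^{-1}u^\kappa\le(u/t)^\kappa$. Since $q\ge1$, it follows that
$$|\rho(u)|\le(u/t)^\kappa\le t^{-\kappa}u^{1/q}u^{\kappa-1}\qquad(0<u\le1).$$
So (10) applies to $\eta t^\kappa\mu_z$. As $\int V\,d\mu_z=L(z)$, we obtain $|L(z)|\le CQt^{-\kappa}\le C\sigma^\kappa$. ∎

**Proof of Theorem 2: the lower bound**

Fix $0<\beta<\kappa_0<\kappa$ and put
$$\sigma_n=\exp\{2\sqrt{\log\log n/\beta}\}.$$
We first show that, for large $n$,
$$\sup_{\tau\in\mathbf R}|L(\sigma_n+i\tau)|\le C\sigma_n^\kappa.\tag{15}$$
By Lemma 5(b), it suffices to consider points of
$$W=\{\sigma>\sigma_0,\ |\tau|<\pi\sigma/(\kappa_0\log\sigma)\}.$$
Let $v_0(z)=\exp(-\frac\beta4\log^2z)$. As $\sigma\to\infty$ in $\overline W$,
$$\Big|\operatorname{Im}\frac\beta4\log^2z\Big|=\frac\beta2\log|z|\,|\arg z|\le\frac{\pi\beta}{2\kappa_0}+o(1).$$
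After enlarging $\sigma_0$, we thus have $\operatorname{Re}v_0>0$ on $\overline W$. Choose a constant $J$ such that $J\operatorname{Re}v_0\ge1$ on the vertical side of $W$, and consider
$$\Phi(z)=z^{-\kappa}L(z)\exp\{-Jv_0(z)\log n\}.$$
On the two curved sides, $|\Phi|\le C$ by Lemma 5(b). On the vertical side, $|\Phi|\le C\sqrt n/n$. Moreover, $\Phi\to0$ at infinity in $\overline W$. By the maximum principle, $|\Phi|\le C$ in $W$.

At the points of $W$ with real part $\sigma_n$, we have $|z|\le C\sigma_n$ and $|v_0(z)|\le C\exp(-\frac\beta4\log^2\sigma_n)=C/\log n$. This proves (15).

Now write $\sigma=\sigma_n$. Fix a smooth probability density $\chi$ on $\mathbf R$ supported in $[1,2]$, and put
$$H_l=\int\chi(y)V(-ly/\sigma)\,dy,\qquad l\ge0.$$
Then $H_0=1$. For $l\ge1$, Fourier inversion applied to $x\mapsto(\sigma/l)\chi(\sigma x/l)e^{\sigma x}$ gives
$$H_l=\frac1{2\pi}\int L(\sigma+i\tau)\Big(\int\chi(y)e^{l(1+i\tau/\sigma)y}\,dy\Big)d\tau.$$
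Two integrations by parts bound the inner integral by $Ce^{2l}/(1+\tau^2/\sigma^2)$. With (15), this yields
$$|H_l|\le C\sigma^{\kappa+1}e^{2l}.\tag{16}$$

Put $\alpha_1=(2/\sigma)^\kappa$ and $\alpha_2=1/20$. Apply Lemma 5(a) with $t=y/\sigma$ and integrate against $\chi$. We obtain
$$\Big|\sum_{l\ge0}(-\alpha)^lH_l\Big|\le CQ\sigma^{1/q}\qquad(\alpha_1\le\alpha\le\alpha_2).$$
Let $N=\lceil(\kappa+2)\log_2\sigma\rceil$ and $\Pi(\alpha)=\sum_{l\le N}(-\alpha)^lH_l$. Since $e^2\alpha_2<1/2$, inequality (16) bounds the sum of the omitted terms by $C/\sigma$. Hence
$$\Pi(0)=1,\qquad\max_{[\alpha_1,\alpha_2]}|\Pi|\le CQ\sigma^{1/q}+C/\sigma.$$

Chebyshev's bound on the growth of a real polynomial of degree at most $N$ outside an interval gives
$$|\Pi(0)|\le\Big(\frac{\sqrt{\alpha_2}+\sqrt{\alpha_1}}{\sqrt{\alpha_2}-\sqrt{\alpha_1}}\Big)^N\max_{[\alpha_1,\alpha_2]}|\Pi|.$$
The first factor tends to one, because $N\sqrt{\alpha_1}\to0$. Therefore $Q\ge c\sigma_n^{-1/q}$ for large $n$, uniformly in $T_n$. That is,
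$$\mathcal R_n\ge c\exp\Big\{-\frac2q\sqrt{\frac{\log\log n}\beta}\Big\}.$$
Letting $\beta\uparrow d/q$ shows that the upper limit in (4) is at most $2/\sqrt{qd}$. Theorem 2 is proved. ∎

## 2 Illustrations

Theorem 2 describes a worst case. In smooth models signed weights can do far better, and one frequency suffices. We show this by direct calculation for the RWA
$$\check x_n(s)=\operatorname{Re}\frac{\sum_jX_je^{isY_j}}{\sum_je^{isY_j}},$$
taken to be the sample mean if the denominator vanishes. It is a variant, with a purely imaginary exponent, of the complex barycenter in [10].

First consider an example with closed forms. As in the simulation of [6], let the design be standard normal and let $x_0=1$. Take $m(x)=-(x-1)^2$ and errors with density $\frac12e^{-|y|}$. Given $Y=y>0$, the design point has law $N(2/3,1/3)$. So for fixed $r$ the BRPA estimator converges in law to $N(2/3,1/(3r))$, which is centred at the wrong point.

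In the same model $R_n(\lambda)=2\lambda/(1+2\lambda)$, and the characteristic function of $Y$ does not vanish. By the strong law of large numbers, $\check x_n(s)\to4s^2/(1+4s^2)$ almost surely.

**Table 1** Mean of the limiting distribution in the example. The true maximizer is 1.

| BRPA, any fixed $r$ | $\check x_n(1)$ | $\check x_n(2)$ | $\check x_n(5)$ |
|---|---|---|---|
| $2/3$ | $4/5$ | $16/17$ | $100/101$ |

A bias of order $s^{-2}$ holds for a general class of smooth models, and it leads to a polynomial rate.

**Proposition 2** Assume (C), with $|\varphi_F(s)|\ge cs^{-\theta}$ for large $s$ and some $\theta\ge0$. Let the design be i.i.d. with a compactly supported density $g\in C^\infty(\mathbf R^d)$, where $g(x_0)>0$. Suppose that $m$ is $C^\infty$ near the support of $g$, that $x_0$ is its only critical point in that support, and that its Hessian at $x_0$ is nonsingular. Then, for $s=n^{1/(2\theta+d+4)}$,
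$$\check x_n(s)-x_0=O_P\big(n^{-2/(2\theta+d+4)}\big).$$

**Proof** Let $u$ be a real smooth function supported in the support of $g$. The stationary phase expansion [16, Theorems 7.7.1 and 7.7.5] states that, as $s\to\infty$,
$$\int u\,e^{ism}\,dx=c_0s^{-d/2}e^{ism(x_0)}\big\{u(x_0)+is^{-1}\ell(u)+O(s^{-2})\big\},$$
where $c_0\ne0$ does not depend on $u$, and $\ell(u)$ is real. Apply this to $g$ and to the coordinates of $(x-x_0)g$. The term of order $s^{-1}$ in $R_n(is)-x_0$ is purely imaginary, so $\operatorname{Re}R_n(is)-x_0=O(s^{-2})$.

The expansion also gives $|E\hat\varphi_n(s)|\ge cs^{-\theta-d/2}=cs^2n^{-1/2}$. Both $\hat\varphi_n(s)$ and $n^{-1}\sum_jX_je^{isY_j}$ differ from their means by $O_P(n^{-1/2})$. Their ratio therefore differs from $R_n(is)$ by $O_P(s^{-2})$. ∎

For Laplace errors, $\theta=2$ and the rate is $n^{-2/(d+8)}$.

## References

[1] CHANGCHIEN G M. Optimization of blast furnace burden distribution[C]//Proceedings of the 1990 Taipei Symposium in Statistics. Taipei, 1990: 63–78.

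[2] CHEN H, HUANG M N L, HUANG W J. Estimation of the location of the maximum of a regression function using extreme order statistics[J]. J Multivariate Anal, 1996, 57: 191–214.

[3] BAI Z D, HUANG M N L. On the consistency of the best-r-points-average estimator for the maximizer of a nonparametric regression function[J]. Sankhyā Ser A, 1999, 61: 208–217.

[4] WU Y H, WANG X M. The consistency of BRPA estimation of the maximizer of a multivariate regression function[J]. Chinese J Appl Probab Statist, 2000, 16: 299–302.

[5] BAI Z D, CHEN Z H, WU Y H. Convergence rate of the best-r-point-average estimator for the maximizer of a nonparametric regression function[J]. J Multivariate Anal, 2003, 84: 319–334.

[6] ZHU C H, GAO Q B. Strong consistency of BRPA estimators for maximizer of nonparametric regression function[J]. J Nanjing Normal Univ (Nat Sci Ed), 2015(4): 57–60.

[7] GUI C, SHAO Y, LI L, GUO J, WANG M. Whether or where? Tail calibration signals finite-budget reward hacking in best-of-N selection. arXiv:2610.34375, 2026.

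[8] MÜLLER H G. Adaptive nonparametric peak estimation[J]. Ann Statist, 1989, 17: 1053–1069.

[9] PINCUS M. A closed form solution of certain programming problems[J]. Oper Res, 1968, 16: 690–694.

[10] PAIT F M. The barycenter method for direct optimization. arXiv:1801.10533, 2018.

[11] ARNOLD D V. Optimal weighted recombination[C]//Foundations of Genetic Algorithms. Berlin: Springer, 2005: 215–237.

[12] SCHENNACH S M. Estimation of nonlinear models with measurement error[J]. Econometrica, 2004, 72: 33–75.

[13] MEISTER A. Deconvolving compactly supported densities[J]. Math Methods Statist, 2007, 16: 63–76.

[14] GASSIAT É, LE CORFF S, LEHÉRICY L. Deconvolution with unknown noise distribution is possible for multivariate signals[J]. Ann Statist, 2022, 50: 303–323.

[15] AIZENBERG L. Carleman's Formulas in Complex Analysis[M]. Dordrecht: Kluwer, 1993.

[16] HÖRMANDER L. The Analysis of Linear Partial Differential Operators I[M]. Berlin: Springer, 1983.
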